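# One Layer Short: An Exponential Depth Hierarchy for Rational Kernel Networks and Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Yat kernel layer is a universal approximator. Can a moderate increase in width then replace one layer of a deep stack? We show that it cannot, at any fixed depth. For every $L$ and all large $n$, there is a classification problem that $L+1$ Yat layers solve exactly with $n^{O(1)}$ atoms. Every $L$-layer stack with at most $2^n$ atoms has error at least $1/2-2^{-n-1}$ on it. Centers, biases, bandwidths and coefficients are unrestricted, and the shallow network may also use learned piecewise rational activations and skip connections. The proof measures a Taylor coefficient by the weighted dimension of the ideal it generates in the square-free algebra. Shallow networks make this quantity small, while the hard Lefschetz theorem makes it large for nested power sums. The same argument separates complex arithmetic circuits of consecutive product-depths, with a gap from $n^{O(1)}$ to $2^{\Omega(n)}$.

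## 1 Introduction

Bouhsine [1] studies layers built from the Yat kernel
$$
k_{b,\varepsilon}(\mathbf w,\mathbf z)=\frac{(\mathbf w^\top\mathbf z+b)^2}{\|\mathbf z-\mathbf w\|^2+\varepsilon},\qquad b\ge0,\quad\varepsilon>0,
$$
the product of a quadratic alignment factor and the inverse-multiquadric (IMQ) kernel. That work describes the function space of one layer and names depth as the next problem. Since one layer is already universal, any gain in expressive power from depth must be a gain in size.

Safran [2] recently proved an exponential gain at every fixed depth for ReLU networks. Rational units pose a different difficulty. They have no linear regions, and with unrestricted coefficients they simulate arithmetic circuits. The published lower bounds that we know for general constant-depth arithmetic circuits in characteristic zero are only quasi-polynomial [3, 4, 5].

The first question is which quantity detects a single layer. We give each variable a positive or negative weight and measure the weighted rank of multiplication by a polynomial. Every factor of nonzero total weight lowers this rank. We choose the weights by a continued fraction, so that each layer can advance through only one of its scales.

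The second question is whether one more layer restores the rank at polynomial cost. It does: a sum of polynomially many independent copies of a polynomial has large rank, and so do its high powers.

The third question is how rank controls classification. Counting oscillations shows that a decision boundary close to the target has, at some point, Taylor coefficients close to those of the target.

**Contributions.**

1. *Every layer can save exponentially many atoms.* We prove an average-case hierarchy for Yat, IMQ and rational networks with unrestricted parameters (Section 2).
2. *A weighted rank separates consecutive depths.* Its upper bound holds for arbitrary smooth gates (Section 3), and it survives approximation (Section 4).
3. *Arithmetic circuits have the same hierarchy.* The superpolynomial gap of Limaye, Srinivasan and Tavenas [3] between product-depths becomes exponential in a power of the size (Section 5).

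## 2 What One Layer Adds: The Depth Hierarchy

**Notation.** Fix $L\ge1$ and $q\ge2$. The integer $n$ is sufficiently large in terms of $L$ and $q$, and constants in $O(\cdot)$ depend only on $L$ and $q$. For a polynomial $f$, $\|f\|_1$ is the sum of the absolute values of its coefficients.

A *Yat stack* with $L$ layers is an affine input embedding followed by $L$ maps $\mathbf z\mapsto\sum_j\boldsymbol\alpha_jk_{b,\varepsilon}(\mathbf w_j,\mathbf z)$ with vector coefficients $\boldsymbol\alpha_j$. Each summand is an *atom*.

The lower bound applies to a larger class, the *networks of order $q$*:

- A *pre-activation of level $\ell$* is any polynomial of degree at most $q$ in the inputs and the units of layers $1,\dots,\ell$.
- A unit of layer $\ell+1$ computes $\sigma(p_1,\dots,p_q)$. The $p_i$ have level $\ell$, and the continuous *gate* $\sigma:\mathbb R^q\to\mathbb R$ may depend on the unit.
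- The output of an $L$-layer network is a pre-activation of level $L$.

Such a network is *piecewise rational of size at most $s$* if it has at most $s$ units and each gate has the following form. There are at most $s$ test polynomials of degree at most $s$. On each set where their signs in $\{-,0,+\}$ are fixed, the gate is a quotient of polynomials of degree at most $s$ with nonvanishing denominator.

A Yat atom equals $p_1^2/(1+|p_2|)$, where $p_1=(\mathbf w^\top\mathbf z+b)/\sqrt\varepsilon$ and $p_2=\|\mathbf z-\mathbf w\|^2/\varepsilon$. Yat stacks therefore have order two, even with a separate $(b,\varepsilon)$ for each atom. IMQ, ReLU, spline and rational units are also included.

**The target.** Define
$$
N_0=N_1=1,\qquad a_j=nN_j^5,\qquad N_{j+1}=a_jN_j+N_{j-1}\quad(1\le j\le L+2),
$$
and put $m=288N_{L+3}^2$. Variables have type $0$ or type $1$. Let $X_0$ be a sum of $m$ variables of type $0$, and $X_1$ a sum of $m$ variables of type $1$. Set
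$$
X_{j+1}=\sum_{k=1}^m X_{j-1}^{(k)}\bigl(X_j^{(k)}\bigr)^{a_j}\qquad(1\le j\le L+1),\tag{1}
$$
where the $2m$ copies use disjoint variables. Then $X_j$ is homogeneous of degree $N_j$. Write
$$
X=X_{L+2},\qquad D=N_{L+2},\qquad a=a_{L+2},
$$
and let $d$ be the number of variables of $X$. The numbers $D,a,m,d$ are all $n^{O(1)}$. The target is
$$
P(\mathbf x)=X(\mathbf 1-\mathbf x/D)/X(\mathbf 1).
$$
It maps $[0,1]^d$ into $[1/4,1]$. It is $1$-Lipschitz there, by Euler's identity and the positivity of the coefficients of $X$.

**Theorem 1 (Exponential depth hierarchy).** There is $C=C(L,q)$ such that the following statements hold for all large $n$.

(i) Fix any $b\ge0$ and $\varepsilon>0$. Yat stacks with $L+1$ layers, at most $n^C$ atoms and these shared parameters approximate $y-P(\mathbf x)$ to any accuracy, uniformly on any compact set. So do networks of this depth and size with IMQ units, or with any fixed activation that is smooth and nonpolynomial on an open interval.

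(ii) Let $0<\delta\le2^{-n^C}$. Let $G(\mathbf x,y)$ be a piecewise rational network of order $q$ with $L$ layers and size at most $2^n$. For all $\mathbf x\in[0,1]^d$ outside a set of volume at most $2^{-n}$, the decision $\mathbb 1[G(\mathbf x,y)>0]$ is constant on the interval $|y-P(\mathbf x)|\le\delta$.

(iii) Let $\Phi$ be a finite set of continuous gates definable in one o-minimal expansion of the real field. The conclusion of (ii) holds for $L$-layer networks of order $q$ with at most $2^n$ units and gates in $\Phi$, whenever $0<\delta\le\delta_0(n,L,q,\Phi)$.

Part (iii) lets the shallow network mix Yat atoms with Gaussian, sigmoid and GELU units, again with unrestricted weights.

**Corollary 1 (Classification and regression).** Let $\mathbf x$ be uniform on $[0,1]^d$, let $\chi$ be an independent uniform sign, and put $y=P(\mathbf x)+\chi\delta$ with $\delta=2^{-n^C}$. A stack as in (i) predicts $\chi$ from $(\mathbf x,y)$ without error. Every network as in (ii) has error at least $1/2-2^{-n-1}$. Every such network $F$ with input $\mathbf x$ satisfies
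$$
\Pr\bigl[|F(\mathbf x)-P(\mathbf x)|<\delta\bigr]\le2^{-n}.
$$

Indeed, a constant decision is wrong on one of the two labels, and the last claim is (ii) applied to $y-F(\mathbf x)$. Drawing the offset uniformly from $[\delta/2,\delta]$ gives the same result for a distribution with a density.

## 3 What Depth Limits: A Weighted Rank

The *bidegree* $g=(g_0,g_1)$ of a monomial records its degrees in the two types of variables, and $|g|=g_0+g_1$. A polynomial is *bihomogeneous* if all its monomials have the same bidegree. Define
$$
r_{L+3}=0,\qquad r_{L+2}=1/N_{L+3},\qquad r_{j-1}=a_jr_j+r_{j+1}\quad(1\le j\le L+2),
$$
and put $\operatorname{wt}(g)=r_0g_0-r_1g_1$. The weight of a bihomogeneous polynomial is the weight of its bidegree.

**Lemma 1 (Separated scales).**

(a) For $0\le j\le L+2$, $\operatorname{wt}(X_j)=(-1)^jr_j$ and $1/N_{L+3}\le r_j\le1$. If also $j\ge1$, then $a_jr_j\le1$.

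(b) If $2\le j\le L+2$ and $0<|g|<N_j$, then $|\operatorname{wt}(g)|\ge1/(2N_j)$.

Let $\mathcal A=\mathbb R[x_1,\dots,x_d]/(x_1^2,\dots,x_d^2)$, graded by bidegree. For a graded subspace $W$, put
$$
\operatorname{wdim}W=\frac1Z\sum_g e^{-2\operatorname{wt}(g)}\dim W_g,
$$
where $Z$ is chosen so that $\operatorname{wdim}\mathcal A=1$. The *weighted rank* of a bihomogeneous polynomial is
$$
\mu(f)=e^{\operatorname{wt}(f)}\operatorname{wdim}(f\mathcal A).
$$
It is unchanged by nonzero scalar factors, and $\mu(0)=0$, $\mu(1)=1$.

**Lemma 2 (Rules for the weighted rank).** Let $f$ and $h$ be bihomogeneous.

(a) If they have the same bidegree, then $\mu(f+h)\le\mu(f)+\mu(h)$.

(b) $\mu(fh)\le e^{-|\operatorname{wt}(h)|}\mu(f)$.

(c) If they use disjoint variables, then $\mu(fh)=\mu(f)\mu(h)$. Unused variables do not affect $\mu$.

(d) Suppose they have the same bidegree, $f\ne0$ has integer coefficients, $\|f\|_1\le M$ and $\|h-f\|_1<1/M$. Then $\mu(h)\ge\mu(f)/2$.

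The target and its high powers have large rank.

**Proposition 1 (Rank of nested power sums).** For $0\le j\le L+2$ and every integer $1\le c\le1/r_j$, we have $\mu(X_j^c)\ge1/4$. In particular, $\mu(X)\ge1/4$ and $\mu(X^a)\ge1/4$.

Networks with $L$ layers have small rank, and so do their level sets. Let $\gamma$ be the bidegree of $X$. Given a base point $\mathbf x_0$, write $F_g$ for the bidegree-$g$ part of the Taylor polynomial of $\mathbf x\mapsto F(\mathbf x_0+\mathbf x)$.

**Proposition 2 (Rank of shallow networks).** Suppose that near $(\mathbf x_0,y_0)$ the function $G$ is computed by a network of order $q$ with $L$ layers and at most $2^n$ units. Suppose each gate is $C^D$ near its argument.

(a) $\mu\bigl(G(\cdot,y_0)_\gamma\bigr)\le e^{-n^2/2}$. This also holds over $\mathbb C$ for holomorphic gates.

(b) If $\partial_yG(\mathbf x_0,y_0)\ne0$ and $y=\rho(\mathbf x)$ is the local level set through this point, then $\mu\bigl((\rho_\gamma)^a\bigr)\le2e^{-n^2/2}$.

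The power in (b) is needed because solving an equation can create rank. The proof shows that rank created in this way does not survive a high power. Appendix B proves all four results.

## 4 Constructive Representation and Approximation

One layer computes one step of (1) by means of the following limit.

**Proposition 3 (Powers from a circle of centers).** Fix $b\ge0$, $\varepsilon>0$ and an integer $k\ge2$. In any dimension at least two, $\operatorname{Im}(z_1+iz_2)^k$ is a locally uniform limit of linear combinations of $2k+1$ atoms $k_{b,\varepsilon}(\mathbf w,\mathbf z)$. The same holds for the other units in Theorem 1(i).

For the lower bound, closeness of values must be converted into closeness of derivatives, without any bound on the weights.

**Proposition 4 (From boundaries to Taylor coefficients).** Let $G$ belong to either network class in Theorem 1(ii)–(iii), and let $\delta>0$. Suppose its decision is nonconstant on $|y-P(\mathbf x)|\le\delta$ for a set of $\mathbf x\in[0,1]^d$ of volume greater than $2^{-n}$. Then some point satisfies all the hypotheses of Proposition 2(b) and
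$$
\|\rho_\gamma-P_\gamma\|_1\le K\delta.
$$
In the piecewise rational case, $K=\exp(n^{O(1)})$. In the definable case, $K$ depends only on $n,L,q,\Phi$.

Appendix C proves both propositions and deduces Theorem 1.

## 5 From Kernel Layers to Arithmetic Circuits

An arithmetic circuit over $\mathbb C$ has gates for linear combinations and products, both of unbounded fan-in. Its *product-depth* is the largest number of product gates on a path. A formula is a circuit whose graph is a tree. No homogeneity or multilinearity is assumed.

**Theorem 2 (Exponential product-depth hierarchy).** Fix $\Delta\ge1$, and define $X$ with $L=2\Delta$. For all large $n$:

(i) $X$ has a formula of product-depth $\Delta+1$ and size $n^{O(1)}$.

(ii) Every circuit of product-depth $\Delta$ computing $X$ has more than $2^{n-1}$ gates. This remains true if product gates may raise their inputs to arbitrary positive or negative integer powers.

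The connection is that a product is the exponential of a sum of logarithms, so one product layer acts like two neural layers. Appendix D gives the proof.

## 6 Conclusion and Discussion

No fixed depth of a Yat stack can efficiently simulate the next one. Higher alignment degree, learned rational activations and unrestricted parameters do not compensate for the missing layer. The deeper network can even be purely radial.

Three limits should be noted. First, the exponent $C$ grows exponentially with $L$. In terms of the dimension, the lower bound is $2^{d^c}$ for a small $c=c(L)>0$.

Second, the margin is exponentially small, and the construction uses large parameters. Removing such features is likely to be hard. For ReLU networks and well-spread distributions, separations at large constant depths would imply new threshold-circuit lower bounds [6].

Third, the theorem counts atoms. It does not provide the norm-based capacity bounds also sought in [1].

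---

**Appendix guide.** Appendix A states the external results and discusses earlier work. Appendix B contains the rank estimates. Theorem 1 is proved in Appendix C and Theorem 2 in Appendix D.

## A Background and Related Work

### A.1 External theorems used in the proofs

**(H) Hard Lefschetz [7].** In $\mathbb R[t_1,\dots,t_m]/(t_1^{\ell_1+1},\dots,t_m^{\ell_m+1})$, give $\prod t_k^{i_k}$ the *height* $\sum_k(2i_k-\ell_k)$. Multiplication by $(\sum t_k)^c$ from height $u$ to height $u+2c$ is injective if $u+c\le0$ and surjective if $u+c\ge0$.

**(O) O-minimality [8].** In an o-minimal expansion of the real field:

- Definable subsets of $\mathbb R$ are finite unions of points and intervals, and boundaries of definable sets are null.
- The domain of a definable function splits into finitely many definable $C^D$ submanifolds, on each of which the function is $C^D$.
- The finite members of a definable family of sets have uniformly bounded cardinality.

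Semialgebraic functions are always definable. One such structure also defines the exponential and error functions [9].

**(S) Sign conditions and Bézout.** Any $k\ge2$ polynomials of degree at most $E\ge1$ on $\mathbb R^2$ realize $O((kE)^2)$ sign vectors [10]. Two plane polynomials have at most the product of their degrees many common zeros with nonsingular Jacobian.

### A.2 Related work

**Depth separations.** Eldan and Shamir [11] separate one hidden layer from two. Telgarsky [12] and Ren, Wang and Lee [13] treat growing depth gaps. The closest neural result is Safran's ReLU hierarchy [2], whose gap is exponential in the dimension itself but which concerns piecewise linear networks. Our use of oscillation counts is in the spirit of [10, 12].

**Arithmetic circuits.** The closest algebraic result is the superpolynomial hierarchy of [3]. Unequal signed weights, their Diophantine choice, and the alternative between one large factor and many small ones come from [3] and were refined in [4]. An exponential hierarchy was known for multilinear circuits [14].

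**Multiplication ranks.** Multiplication modulo squares appears in the projected shifted partial derivatives of [15]. Shifted partials were used in [16] to recover the bounds of [3] without set-multilinearization. The preprint [17] proves a sharp bound for homogeneous depth-five circuits. As we recall its method, it orders commuting operators so that a product passes through a small graded piece. Lemma 2(b) is a weighted form of that idea.

**Other borrowed tools.** Lemma 2(d) uses Lück's determinant argument [18]. Appendix D uses Saxena's duality identity [19] in the manner of [20]. Obtaining quadratics from distant centers is due to [1].

## B What Depth Limits: Proofs

### B.1 Weights and elementary rules

*Proof of Lemma 1.* The two recurrences show that $N_{j+1}r_j+N_jr_{j+1}$ does not depend on $j$. Its value at $j=L+2$ is $1$. The $r_j$ decrease and the $N_j$ are nondecreasing, so
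$$
\frac1{2N_{j+1}}\le r_j\le1\qquad(0\le j\le L+2).
$$
Also $r_j\ge r_{L+2}=1/N_{L+3}$ and $a_jr_j\le r_{j-1}\le1$.

The bidegrees $v_j$ of the $X_j$ satisfy $v_0=(1,0)$, $v_1=(0,1)$ and $v_{j+1}=a_jv_j+v_{j-1}$. Induction gives $\operatorname{wt}(v_j)=(-1)^jr_j$, which completes (a). It also shows that $v_{j-1},v_j$ form a basis of $\mathbb Z^2$.

For (b), write $g=\alpha v_{j-1}+\beta v_j$ with integers $\alpha,\beta$. The condition $0<\alpha N_{j-1}+\beta N_j<N_j$ forces $\alpha\ne0$ and $\alpha\beta\le0$. Hence
$$
|\operatorname{wt}(g)|=|\alpha r_{j-1}-\beta r_j|\ge r_{j-1}\ge1/(2N_j).\qquad\square
$$

*Proof of Lemma 2.* (a) follows from $(f+h)\mathcal A\subseteq f\mathcal A+h\mathcal A$.

(b) Since $fh\mathcal A\subseteq f\mathcal A$, we have $\mu(fh)\le e^{\operatorname{wt}(h)}\mu(f)$. The space $fh\mathcal A$ is also the image of $f\mathcal A$ under a map that shifts every bidegree by that of $h$. Therefore $\operatorname{wdim}(fh\mathcal A)\le e^{-2\operatorname{wt}(h)}\operatorname{wdim}(f\mathcal A)$, which gives $\mu(fh)\le e^{-\operatorname{wt}(h)}\mu(f)$.

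(c) Splitting the variables gives $\mathcal A=\mathcal A_1\otimes\mathcal A_2$ and $fh\mathcal A=f\mathcal A_1\otimes h\mathcal A_2$. Weighted dimension is multiplicative on tensor products. Taking $h=1$ handles unused variables.

(d) Make the square-free monomials orthonormal. Multiplication by a monomial has operator norm at most one. On each graded piece, multiplication by $f$ is therefore an integer matrix $T$ of norm at most $M$.

The product of the nonzero eigenvalues of $T^\top T$ is, up to sign, a nonzero coefficient of its characteristic polynomial. It is thus at least one. Hence at least half of the nonzero singular values of $T$ are at least $1/M$. A perturbation of norm less than $1/M$ therefore retains at least half the rank. Sum over the graded pieces. $\square$

### B.2 Independent copies restore rank

**Lemma 3 (Amplification).** Let $h$ be bihomogeneous of weight $\theta$, with $0<|\theta|\le1$. Let $f$ be a sum of $m$ copies of $h$ on disjoint variables, where $m\mu(h)\theta^2\ge18$. Then $\mu(f^c)\ge1/4$ for every integer $1\le c\le1/|\theta|$.

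*Proof.* *One copy.* Let $\mathcal A_1$ be the square-free algebra on the variables of $h$. Multiplication by $h$ is nilpotent and graded. So $\mathcal A_1$ has a Jordan basis of bihomogeneous vectors, arranged in chains
$$
v,\ hv,\ \dots,\ h^\ell v,\qquad h^{\ell+1}v=0.
$$
Draw a basis vector at random, giving each vector of bidegree $g$ probability proportional to $e^{-2\operatorname{wt}(g)}$. If the result is $h^iv$, put $H=2i-\ell$.

The vectors that do not start a chain have total probability $\operatorname{wdim}(h\mathcal A_1)=e^{-\theta}\mu(h)$. Those that do not end a chain have total probability $e^{\theta}\mu(h)$. Consequently $\Pr[\ell\ge1]\ge\mu(h)$.

Condition on a chain with $\ell\ge1$, and let $U$ be uniform on $\{-\ell,-\ell+2,\dots,\ell\}$. The conditional probability of $H=u$ is proportional to $e^{-\theta u}$. Jensen's inequality, the symmetry of $U$ and the bound $\mathbb EU^2=\ell(\ell+2)/3\ge1$ give
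$$
\mathbb E[e^{\theta H/2}\mid\text{chain}]
=\frac{\mathbb Ee^{-\theta U/2}}{\mathbb Ee^{-\theta U}}
\le\frac1{\mathbb E\cosh(\theta U/2)}
\le\frac1{1+\theta^2/8}\le1-\frac{\theta^2}9.
$$
On a chain with $\ell=0$ this conditional expectation is $1$. Thus $\mathbb Ee^{\theta H/2}\le1-\mu(h)\theta^2/9$.

*Many copies.* The space $\mathcal A_1^{\otimes m}$ is a direct sum of tensor products of chains. On each summand, $f$ acts as $\sum t_k$ does in (H). Weighted dimension corresponds to drawing $m$ basis vectors independently, and the height of their tensor product is $S=H_1+\dots+H_m$.

If $\theta>0$, then (H) confines the kernel of $f^c$ to heights $S>-c$. If $\theta<0$, it confines the cokernel to heights $S<c$. Let $\nu$ be the weighted dimension of the kernel in the first case and of the cokernel in the second. In both cases, Markov's inequality gives
$$
\nu\le\Pr\bigl[\theta S>-c|\theta|\bigr]\le e^{c|\theta|/2}\bigl(1-\mu(h)\theta^2/9\bigr)^m\le e^{-3/2}.
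$$
The image of $f^c$ has weighted dimension $e^{-2c\theta}(1-\nu)$ in the first case and $1-\nu$ in the second. Therefore
$$
\mu(f^c)=e^{-c|\theta|}(1-\nu)\ge e^{-1}(1-e^{-3/2})>1/4.\qquad\square
$$

*Proof of Proposition 1.* We use induction on $j$. Each $X_j$ is a sum of $m$ disjoint copies of a polynomial $h_j$ of weight $\pm r_j$.

For $j=0,1$, $h_j$ is a variable, and $\mu(h_j)=1/(2\cosh r_j)>1/4$. For $j\ge2$, we have $h_j=X_{j-2}X_{j-1}^{a_{j-1}}$. Lemma 1(a), the induction hypothesis and Lemma 2(c) then give $\mu(h_j)\ge1/16$.

In either case $m\mu(h_j)r_j^2\ge288/16=18$, so Lemma 3 applies. $\square$

### B.3 Shallow networks lose rank

**Lemma 4 (Few generators of small degree).** Let $N=N_j$ with $2\le j\le L+2$. Let $f$ be bihomogeneous of degree $E\ge nN^6/q$. Suppose $f$ is a polynomial in at most $N^3$ bihomogeneous polynomials $h_i$ with degrees in $[1,N)$. Then $\mu(f)\le e^{-n^2}$.

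*Proof.* Expand $f$ in the $h_i$, and keep only the monomials $\prod h_i^{c_i}$ that have the bidegree of $f$. Each has $\sum c_i\ge E/N$. By Lemmas 1(b) and 2(b), its weighted rank is at most
$$
e^{-\sum c_i/(2N)}\le e^{-E/(4N^2)}\prod_i e^{-c_i/(4N)}.
$$
Sum over all exponent vectors, using Lemma 2(a) and $\sum_{c\ge0}e^{-c/(4N)}\le1+4N\le e^{4N}$. This gives
$$
\mu(f)\le\exp\bigl(-nN^4/(4q)+4N^4\bigr).
$$
Since $N>n$, the right side is at most $e^{-n^2}$ once $n\ge20q$. $\square$

*Proof of Proposition 2(a).* Fix $y=y_0$. Let $\eta_\ell$ be the supremum of $\mu(p_g)$ over all pre-activations $p$ of level $\ell$ and all $g$ with $N_{\ell+2}\le|g|\le D$. Since $N_2>q$, we have $\eta_0=0$. Now fix $0\le\ell<L$ and put $N=N_{\ell+2}$.

*Units.* Let $z=\sigma(p_1,\dots,p_q)$ be a unit in a layer at most $\ell+1$, and let $nN^6/q\le|g|\le D$. By composition of Taylor polynomials, $z_g$ is a polynomial in the components $(p_i)_{g'}$ with $1\le|g'|\le D$. All its monomials have bidegree $g$.

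Group the monomials that contain a component of degree at least $N$ according to the first such component, in some fixed order. There are at most $q(D+1)^2$ groups. Each is that component times a bihomogeneous polynomial, so its weighted rank is at most $\eta_\ell$ by Lemma 2(b).

The remaining monomials involve at most $qN^2\le N^3$ components, all of degree less than $N$. Lemma 4 applies to their sum. Hence
$$
\mu(z_g)\le q(D+1)^2\eta_\ell+e^{-n^2}.\tag{2}
$$
The same bound holds when $z$ is an input or a constant, because then $z_g=0$.

*Pre-activations.* A pre-activation of level $\ell+1$ is a linear combination of at most $(2^n+d+1)^q$ products of $q$ such functions $z$. The bidegree-$g$ part of each product is a sum of at most $(D+1)^{2q}$ products of components.

If $|g|\ge N_{\ell+3}\ge nN^6$, each of these has a factor of degree at least $nN^6/q$. Inequality (2) and Lemma 2 give
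$$
\eta_{\ell+1}\le e^{O(n)}\bigl(\eta_\ell+e^{-n^2}\bigr).
$$
Therefore $\eta_L\le e^{O(n)-n^2}\le e^{-n^2/2}$. Since $|\gamma|=N_{L+2}$, this proves (a). The argument is unchanged over $\mathbb C$.

*Proof of Proposition 2(b).* Write the order-$D$ Taylor polynomial of $G(\mathbf x_0+\mathbf x,y_0+v)$ as $\sum_{g,k}G_{g,k}(\mathbf x)v^k$, where $G_{g,k}$ has bidegree $g$. The constant $G_{0,1}$ is nonzero.

Substitute $v=\sum_{g\ne0}\rho_g$ and compare terms of bidegree $g$, for $1\le|g|\le D$. This shows that $G_{0,1}\rho_g+G_{g,0}$ is a polynomial in the $\rho_{g'}$ and $G_{g',k}$ with $1\le|g'|<|g|$. Induction on $|g|$ gives
$$
\rho_\gamma=Q-G_{\gamma,0}/G_{0,1},
$$
where $Q$ has bidegree $\gamma$ and is a polynomial in the $G_{g',k}$ with $1\le|g'|<D$ and $0\le k<D$. There are at most $D^3$ of these.

The degree of $Q^a$ is $aD=nD^6$, so Lemma 4 gives $\mu(Q^a)\le e^{-n^2}$. The difference $(\rho_\gamma)^a-Q^a$ is a bihomogeneous multiple of $G_{\gamma,0}$. By (a) and Lemma 2(b), its weighted rank is at most $e^{-n^2/2}$. Adding the two bounds proves (b). $\square$

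## C Constructive Representation and Approximation: Proofs

### C.1 The deeper network

*Proof of Proposition 3.* Take the centers $\mathbf w_\varphi=R(\cos\varphi\,\mathbf e_1+\sin\varphi\,\mathbf e_2)$ at the angles $\varphi=2\pi j/(2k+1)$, $0\le j\le 2k$. Put
$$
\zeta=z_1+iz_2,\qquad S=R^2+\|\mathbf z\|^2+\varepsilon,\qquad t=2\mathbf w_\varphi^\top\mathbf z=R(\zeta e^{-i\varphi}+\bar\zeta e^{i\varphi}).
$$
Polynomial division gives
$$
k_{b,\varepsilon}(\mathbf w_\varphi,\mathbf z)=\frac{(S+2b)^2}{4(S-t)}-\frac{t+S+4b}{4}.
$$
Averaging against $e^{ik\varphi}$ over the chosen angles annihilates $1,t,\dots,t^{k-1}$ and sends $t^k$ to $R^k\zeta^k$. On compact sets, $t/S=O(1/R)$ as $R\to\infty$. Expanding $1/(S-t)$ as a geometric series, we find that the average of the atoms equals
$$
\frac{(S+2b)^2R^k}{4S^{k+1}}\bigl(\zeta^k+o(1)\bigr)=\frac{R^{2-k}}4\bigl(\zeta^k+o(1)\bigr).
$$
Rescale and take imaginary parts.

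For IMQ atoms $1/(S-t)$, the average is $R^{-k-2}(\zeta^k+o(1))$. For a smooth nonpolynomial activation $\sigma$, choose $t_0$ with $\sigma^{(k)}(t_0)\ne0$, use the units $\sigma(t_0+t)$, and let $R\to0$. The average is then $\sigma^{(k)}(t_0)R^k(\zeta^k+o(1))/k!$. $\square$

*Proof of Theorem 1(i).* For every integer $c\ge1$,
$$
uv^c=\lim_{\lambda\to0}\frac{\operatorname{Im}(v+i\lambda u)^{c+1}}{(c+1)\lambda}
$$
locally uniformly. A linear map followed by one layer therefore approximates any list of such monomials, using $2c+3$ units for each.

Maintain a vector containing $1$, $y$ and the values at $\mathbf 1-\mathbf x/D$ of all copies of the $X_j$ computed so far. The affine embedding supplies $1$, $y$ and all copies of $X_0$ and $X_1$. Layer $j$ computes all copies of $X_{j+1}$ by (1), and carries each old coordinate $u$ forward as the product $u\cdot1$. This takes $n^{O(1)}$ units.

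The linear map in front of each layer is absorbed into the preceding coefficients or into the embedding. Layer $L+1$ outputs $y-X/X(\mathbf 1)$. Locally uniform convergence of continuous maps is preserved under composition, which completes the proof. $\square$

### C.2 From boundaries to Taylor coefficients

*Proof of Proposition 4.*

*Step 1: a smooth level set.* Partition the domain of each gate into finitely many definable pieces, on each of which the gate extends locally to a $C^D$ function. Use the test signs in the rational case and (O) in the definable case.

A *pattern* assigns a piece to every unit. Let $\mathcal O$ be the union of the interiors of the sets of inputs realizing each pattern. By (O), its complement is null. Near each point of $\mathcal O$, the gates can be replaced by their $C^D$ extensions without changing $G$.

Call a point *regular* if it lies in $\mathcal O$ and $\partial_yG\ne0$ there. For almost every $\mathbf x$, the set of $y$ with $(\mathbf x,y)\notin\mathcal O$ is null and definable, hence finite. By the one-dimensional Sard theorem, the values of $G(\mathbf x,\cdot)$ at nonregular points then form a null set. Fubini's theorem shows that for almost every $\tau$ and almost every $\mathbf x$, all solutions of $G(\mathbf x,y)=\tau$ are regular.

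Let $V_\tau$ be the set of $\mathbf x\in(0,1)^d$ for which this equation has a solution with $|y-P(\mathbf x)|\le\delta$. The hypothesis and the intermediate value theorem give $\operatorname{vol}V_\tau>2^{-n}$ for all small $\tau>0$. Fix such a $\tau$ outside the exceptional null set, and let $\rho(\mathbf x)$ be the least such solution.

The function $\rho$ is definable, so it is continuous on an open subset of $V_\tau$ of full measure. Let $V$ be the part of that subset where $(\mathbf x,\rho(\mathbf x))$ is regular. Then $V$ is open and $\operatorname{vol}V>2^{-n}$. By the implicit function theorem, $h=\rho-P$ is $C^D$ on $V$. Also $|h|\le\delta$.

*Step 2: counting oscillations.* We claim there is a number $\Omega\ge1$, independent of the weights and of $\delta$, with the following property. For every multi-index $|\alpha|<D$ and every $c\in\mathbb R$, each line parallel to the $i$th axis contains at most $\Omega$ points of $V$ satisfying
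$$
\partial^\alpha h=c,\qquad\partial_i\partial^\alpha h\ne0.\tag{3}
$$

In the definable case, there are finitely many architectures. For each one, consider the points of the line near which $\rho$ is $C^D$ and at which (3) holds. These sets are discrete and definable, hence finite. They form a definable family parameterized by the weights, $\tau$, $\delta$, $c$ and the line. The claim follows from (O).

In the rational case, we show that $\Omega=e^{O(n)}$ suffices. Put $s=2^n$ and fix a pattern for the first $\ell$ layers. On the corresponding set, the inputs and these units are rational functions with a common nonvanishing denominator. Let $E_\ell$ bound the degrees of the numerators and the denominator. Substitution gives $E_0=1$ and $E_{\ell+1}\le(1+qs^2)E_\ell$.

The pattern in the next layer is determined by the signs of at most $s^2$ polynomials of degree at most $2qsE_\ell$, namely the products of the numerator and denominator of each test. By (S) and induction, only $e^{O(n)}$ patterns meet the plane formed by the given line and the $y$ direction.

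Fix one of these patterns. Let $T(\mathbf x,y)$ be the numerator of $G-\tau$ on it, of degree at most $E=e^{O(n)}$. At regular solutions, $T_y\ne0$ and $\partial_i\rho=-T_i/T_y$, where subscripts denote partial derivatives. Repeated differentiation gives, for $|\alpha|=k\ge1$,
$$
\partial^\alpha\rho=R_\alpha/T_y^{2k-1},\qquad\deg R_\alpha\le(2k-1)E,
$$
with the polynomials evaluated at $(\mathbf x,\rho(\mathbf x))$.

A solution of (3) is thus a common zero, in the plane, of $T$ and
$$
R_\alpha-(\partial^\alpha P+c)T_y^{2k-1}.
$$
For $\alpha=0$, use $y-P-c$ as the second polynomial. By (3), the second polynomial has nonzero derivative along the smooth curve $T=0$, so the Jacobian is nonsingular. Bézout's bound allows at most $3DE^2$ such zeros. Summing over the patterns proves the claim.

*Step 3: a point with small derivatives.* The one-dimensional area formula on each line, followed by Fubini's theorem, gives for every $\lambda>0$
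$$
\int_{V\cap\{|\partial^\alpha h|\le\lambda\}}|\partial_i\partial^\alpha h|\le2\lambda\Omega.
$$
Put $\Lambda=2^{n+1}(d+1)^D\Omega$. By Markov's inequality, the set where
$$
|\partial^\alpha h|\le\delta\Lambda^{|\alpha|}\quad\text{and}\quad|\partial_i\partial^\alpha h|>\delta\Lambda^{|\alpha|+1}
$$
has volume at most $2\Omega/\Lambda$. There are at most $(d+1)^D$ pairs $(\alpha,i)$, so these sets have total volume at most $2^{-n}$.

Choose $\mathbf x_0\in V$ outside all of them, and let $y_0=\rho(\mathbf x_0)$. Induction on $|\alpha|$ gives $|\partial^\alpha h(\mathbf x_0)|\le\delta\Lambda^{|\alpha|}$ for $|\alpha|\le D$. Hence $\|h_\gamma\|_1\le(d\Lambda)^D\delta$. Take $K=(d\Lambda)^D$. $\square$

### C.3 The lower bound

*Proof of Theorem 1(ii)–(iii).* Put $B=X(\mathbf 1)=\|X\|_1$ and $\kappa=(-D)^DB$. Induction in (1) gives $X_j(\mathbf 1)\le m^{2N_j-1}$, so $B$ and $|\kappa|$ are at most $\exp(n^{O(1)})$. At every base point, $\kappa P_\gamma=X$.

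Suppose the conclusion fails for some $\delta$ satisfying
$$
\delta<\bigl(|\kappa|Ka(2B^2)^a\bigr)^{-1}.\tag{4}
$$
Take the point given by Proposition 4, and put $f=\kappa\rho_\gamma$. Then $\|f-X\|_1\le|\kappa|K\delta<1$. Since $\|\cdot\|_1$ is submultiplicative,
$$
\|f^a-X^a\|_1\le a(2B)^a|\kappa|K\delta<B^{-a}.
$$
The polynomial $X^a$ has integer coefficients and $\|X^a\|_1=B^a$. Lemma 2(d) and Proposition 1 give $\mu(f^a)\ge1/8$. But Proposition 2(b) gives $\mu(f^a)\le2e^{-n^2/2}$, a contradiction.

The right side of (4) is always positive, which proves (iii). In the piecewise rational case it is at least $\exp(-n^{O(1)})$, which proves (ii) for a sufficiently large $C$. $\square$

## D From Kernel Layers to Arithmetic Circuits: Proofs

*Proof of Theorem 2(ii).* Suppose a circuit with at most $2^{n-1}$ gates computes $X$. Remove the gates that compute the zero function. Choose a point of $\mathbb C^d$ at which every remaining gate is defined and nonzero.

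Near this point, choose a holomorphic logarithm of each gate and write each product as
$$
\prod_i f_i^{c_i}=\exp\Bigl(\sum_i c_i\log f_i\Bigr).
$$
This uses at most one logarithm unit and one exponential unit per gate. The result is a network of order two with $2\Delta=L$ layers and at most $2^n$ holomorphic units.

Proposition 2(a) gives $\mu(X)\le e^{-n^2/2}$. Ranks of real matrices are the same over $\mathbb C$, so this contradicts Proposition 1. $\square$

*Proof of Theorem 2(i).* We show that one product layer computes both $X_{j+1}$ and $X_{j+2}$ from copies of $X_{j-1}$ and $X_j$, with size $n^{O(1)}$. For $X_{j+1}$, this is (1).

By interpolation, $uv^c$ is a linear combination of the powers $(v+tu)^{c+1}$ for $t=0,\dots,c+1$. Applying this twice expresses $X_{j+2}$ as a linear combination of $n^{O(1)}$ terms
$$
\Bigl(\sum_{i=1}^M f_i(\ell_i)\Bigr)^k.
$$
Here the $f_i$ are univariate polynomials, and the $\ell_i$ are linear forms in copies of $X_{j-1}$ and $X_j$. The numbers $M$, $k$ and $\deg f_i$ are all $n^{O(1)}$.

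With $\exp_k(u)=\sum_{r=0}^k u^r/r!$, each such term is $k!$ times the coefficient of $t^k$ in
$$
\prod_{i=1}^M\exp_k\bigl(tf_i(\ell_i)\bigr).
$$
This product has degree at most $kM$ in $t$, so the coefficient is a linear combination of $kM+1$ of its values. For fixed $t$, each factor is a univariate polynomial in $\ell_i$ and splits over $\mathbb C$ into affine factors. Hence $X_{j+2}$ is a sum of products of affine forms in copies of $X_{j-1}$ and $X_j$, of total size $n^{O(1)}$.

Starting from the linear forms $X_0$ and $X_1$, induction gives formulas of product-depth $i$ and size $n^{O(1)}$ for $X_{2i}$ and $X_{2i+1}$, for every $i\le\Delta$. One more application of (1) computes $X=X_{2\Delta+2}$ at product-depth $\Delta+1$. $\square$
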